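# A short proof that robust shortest paths with time windows are strongly NP-hard

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pessoa, Di Puglia Pugliese, Guerriero and Poss (2015) proved that the shortest path problem with time windows under budgeted uncertainty is strongly $\mathcal{NP}$-hard when the budget $\Gamma$ is part of the input. Their theorem holds already for deciding feasibility in acyclic graphs with zero nominal travel times and zero lower time windows. We give a simpler proof of the same theorem, by a reduction from 3-Partition. The deadlines in our instance compare partial sums of squares, and one summation by parts shows that a path meeting them uses exactly the prescribed item sizes.

**Keywords:** Constrained shortest path, Time windows, Budgeted uncertainty, NP-hardness, Majorization.

## 1 Introduction

Consider a directed graph $G=(N,A)$ with an origin $o$ and a destination $d$. Each arc $a$ has a cost $\kappa_a\ge 0$ and a travel time $r_a\in\mathbb Z_+$, and each node $i$ has a time window $[\underline b_i,\overline b_i]$ with endpoints in $\mathbb Z_+$. The arrival times along a path $p=(i_0,\dots,i_l)$ are given by $t_0(p,r)=0$ and
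$$t_j(p,r)=\max\big(\underline b_{i_j},\ t_{j-1}(p,r)+r_{i_{j-1}i_j}\big).$$
Suppose that $r$ is only known to lie in a set $\mathcal U$. The robust shortest path problem with time windows, $\mathcal U$-$TWSP$, asks for a cheapest path from $o$ to $d$ such that
$$t_j(p,r)\le \overline b_{i_j},\qquad j=1,\dots,l,\quad r\in\mathcal U. \tag{1}$$

We are concerned with the budgeted set $\mathcal U^\Gamma$ of Bertsimas and Sim [1], in which at most $\Gamma$ arcs are delayed, and with its variable version $\mathcal U^\gamma$, due to Poss [9]. Pessoa, Di Puglia Pugliese, Guerriero and Poss [8] gave a pseudo-polynomial algorithm for $\mathcal U^\Gamma$-$TWSP$ with fixed $\Gamma$. Their main complexity result [8, Theorem 4] is that, when $\Gamma$ is part of the input, a restricted feasibility version is $\mathcal{NP}$-complete in the strong sense.

The proof in [8] starts from the independent set problem. Each vertex is represented by two paths whose delays encode its incidences with the edges. One deadline enforces the size of the independent set, and one further deadline is used for each edge. For this to work, the delays and deadlines must satisfy three coupled systems of conditions with auxiliary parameters, and an appendix builds a solution by cases.

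Later hardness results in related models include those of Bougeret, Pessoa and Poss [2] and of Goldberg and Shabtay [5] for scheduling, and those of Füchsle, Molter, Niedermeier and Renken [3] for routes whose arcs are available only at given times. We know of no other proof of the theorem of [8].

**Contributions and structure of the paper** Section 2 defines the uncertainty sets, and Section 3 proves the theorem with all of its restrictions. We keep the layout introduced in [8]: a sequence of choices using $\Gamma$ arcs in total, followed by a compulsory tail whose large delays displace the earlier ones from the worst case.

What is new is the use made of this layout. The deadlines no longer encode separate combinatorial constraints. Together they force the multiset of delays on the path to equal a prescribed one. This removes the incidence encoding, the three systems and the case analysis. The inequality behind the argument is classical: it is an equality case of the Tomić–Weyl majorization inequality (see [6, 7]). We prove the case we need in two lines, by the usual summation by parts. The only result quoted in the proof is the strong $\mathcal{NP}$-completeness of 3-Partition, and Remark 2 shows that the Hamiltonian path problem can be used instead. Section 4 concludes.

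## 2 Uncertainty set

Each arc $a$ has a nominal travel time $\overline r_a\in\mathbb Z_+$ and a deviation $\hat r_a\in\mathbb Z_+$. Integer budgets suffice for our purpose, and for these
$$\mathcal U^\Gamma=\Big\{\,(\overline r_a+\delta_a\hat r_a)_{a\in A}\ :\ \delta\in\{0,1\}^{A},\ \sum_{a\in A}\delta_a\le\Gamma\Big\}.$$
In the model $\mathcal U^\gamma$, the instance includes a non-decreasing function $\gamma$, and a path with $l$ arcs must be protected against the budget $\gamma(l)$. A constant function $\gamma$ gives back $\mathcal U^\Gamma$.

If $\overline r=0$ and $\underline b=0$, no waiting occurs. The *worst arrival time* of a path at a node is then the sum of the $\Gamma$ largest deviations on the part of the path leading to that node, or of all of them if there are fewer than $\Gamma$.

## 3 Complexity of $\mathcal U^\Gamma$-$TWSP$ and $\mathcal U^\gamma$-$TWSP$

The restricted problem considered in [8] is the following.

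> **ROBUST PATH WITH DEADLINES ($\mathcal U^\Gamma$-$PD$)**
>
> **Input:** An acyclic directed graph $D=(N,A)$, nodes $o,d\in N$, deviations $\hat r\in\mathbb Z_+^A$, deadlines $\overline b\in\mathbb Z_+^N$, and an integer $\Gamma\ge1$.
>
> **Question:** Is there a path from $o$ to $d$ whose worst arrival time at each of its nodes $i$ is at most $\overline b_i$?

We reduce from the problem below, which remains $\mathcal{NP}$-complete when $T$ is bounded by a suitable polynomial in $n$ [4, Problem SP15].

> **3-PARTITION**
>
> **Input:** Positive integers $m$ and $T$, and $n=3m$ items with integer sizes $0<s_1\le\dots\le s_n<T$ summing to $mT$.
>
> **Question:** Can the items be partitioned into $m$ triples, each of total size $T$?

```
          ┌→•→•→┐             ┌→•→•→┐
o = u_0 ──┤  ⋮  ├── u_1  ⋯  ──┤  ⋮  ├── u_m = v_n → v_{n-1} → ⋯ → v_1 = d
          └→•→•→┘             └→•→•→┘
```

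*Figure 1: The graph $D$. Each of the $m$ stages offers every triple of total size $T$.*

**Theorem 1** (Pessoa et al. [8]). *$\mathcal U^\Gamma$-$PD$ is strongly $\mathcal{NP}$-complete.*

*Proof.* A path can be checked by sorting the deviations on each of its prefixes, so the problem is in $\mathcal{NP}$.

Take an instance of 3-Partition, and call a triple of items *good* if its total size is $T$. We build the acyclic graph of Figure 1, giving each arc $a$ a *size* $s(a)$. Start with nodes $o=u_0,u_1,\dots,u_m$. For every $j=1,\dots,m$ and every good triple, add a new three-arc path from $u_{j-1}$ to $u_j$ whose arcs have the sizes of the three items. Then append a tail $u_m=v_n,v_{n-1},\dots,v_1=d$ whose arcs have size $0$. Set
$$\Gamma=n,\qquad \hat r_a=T^2-s(a)^2,\qquad \overline b_{v_k}=nT^2-\sum_{i=1}^k s_i^2\quad(k=1,\dots,n). \tag{2}$$
Every other node gets the deadline $nT^2$, which no path can violate. There are $O(n^4)$ arcs, and all numbers are positive integers not exceeding $nT^2$. For polynomially bounded $T$, the instance is therefore built in polynomial time even if it is written in unary.

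A path $p$ from $o$ to $d$ chooses $m$ good triples, which may overlap or repeat. Let $0<x_1\le\dots\le x_n$ be the sizes of its first $n$ arcs, in sorted order. Then
$$\sum_{i=1}^n x_i=mT=\sum_{i=1}^n s_i. \tag{3}$$
A partition into good triples gives a path with $x=s$. Conversely, if $x=s$, we can match these $n$ arcs bijectively to items of the same sizes, and the $m$ stages then partition the items into good triples. It remains to show that $p$ meets its deadlines if and only if $x=s$.

**Deadline of $v_k$** The largest deviations belong to the arcs of smallest size. When $p$ reaches $v_k$, the $n$ smallest sizes it has met are $n-k$ zeros from the tail, together with $x_1,\dots,x_k$. Its worst arrival time at $v_k$ is thus $nT^2-\sum_{i=1}^k x_i^2$. By (2), $p$ meets all deadlines if and only if
$$\Delta_k:=\sum_{i=1}^k\,(x_i^2-s_i^2)\ \ge\ 0,\qquad k=1,\dots,n. \tag{4}$$
This certainly holds when $x=s$.

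**Constraints (4) force $x=s$** Assume (4). Since $x$ is positive and sorted, summation by parts gives
$$\sum_{i=1}^n\frac{x_i^2-s_i^2}{x_i}=\frac{\Delta_n}{x_n}+\sum_{k=1}^{n-1}\Delta_k\Big(\frac1{x_k}-\frac1{x_{k+1}}\Big)\ \ge\ 0 .$$
Combining this with (3), we obtain
$$\sum_{i=1}^n\frac{(x_i-s_i)^2}{x_i}=2\sum_{i=1}^n(x_i-s_i)-\sum_{i=1}^n\frac{x_i^2-s_i^2}{x_i}\ \le\ 0 .$$
Every term on the left is non-negative, so $x=s$. $\square$

An instance of $\mathcal U^\Gamma$-$PD$ asks whether (1) can be satisfied with $\overline r=0$ and $\underline b=0$. Taking $\kappa=0$, and $\gamma\equiv\Gamma$ in the variable model, we recover [8, Corollary 3].

**Corollary 1.** *When the budget is part of the input, $\mathcal U^\Gamma$-$TWSP$ and $\mathcal U^\gamma$-$TWSP$ are strongly $\mathcal{NP}$-hard, even on acyclic graphs with $\kappa=0$, $\overline r=0$ and $\underline b=0$.*

The next two remarks are not needed for these results.

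**Remark 1.** The squares in (2) cannot simply be dropped. Without them, (4) would read $\sum_{i\le k}x_i\ge\sum_{i\le k}s_i$, which a path can satisfy by choosing sizes more balanced than $s$. For example, let $T=9$ and $s=(2,2,2,2,2,3,3,3,8)$. The only good triple has sizes $(3,3,3)$, so there is no partition. The path that repeats this triple satisfies all the linear inequalities, but it violates (4), since $\Delta_9=81-111<0$.

**Remark 2.** The argument does not depend on starting from a strongly hard number problem. To show that the deadlines are met exactly when $x=s$, we used only that every path from $o$ to $v_n$ has $n$ arcs, with sizes in $\{1,\dots,T-1\}$ summing to $\sum_i s_i$. This can also be arranged for the Hamiltonian path problem [4, Problem GT39].

Given a graph $H$ on the vertices $1,\dots,n$, put $s_i=i$, $T=n+1$ and $L=n(n+1)/2$. Replace the $m$ stages by $o$ and the nodes $(j,w,t)$ with $1\le j,w\le n$ and $1\le t\le L$. Add an arc of size $w$ from $o$ to each node $(1,w,w)$. Add an arc of size $w'$ from $(j,w,t)$ to $(j+1,w',t+w')$ whenever both nodes exist and $ww'$ is an edge of $H$. Merge the nodes $(n,w,L)$ into $v_n$, and define the tail, budget, deviations and deadlines as before. The paths from $o$ to $v_n$ correspond to the $n$-vertex walks in $H$ whose vertices sum to $L$. Such a walk has $x=s$ if and only if it is a Hamiltonian path. All numbers are $O(n^3)$, so Theorem 1 follows again.

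## 4 Concluding remarks

The proof locates the difficulty of robust time windows. A single robust constraint bounds one sum of largest deviations, whereas the deadlines along a tail bound every partial sum of the sorted deviations. When the deviation is $T^2-s(a)^2$ and the total size is fixed, these bounds can prescribe how many times each size occurs on the path. They can thus express the requirement that every item be used exactly once, even in an acyclic graph.

## References

[1] D. Bertsimas and M. Sim. Robust discrete optimization and network flows. *Mathematical Programming*, 98:49–71, 2003.

[2] M. Bougeret, A. A. Pessoa, and M. Poss. Robust scheduling with budgeted uncertainty. *Discrete Applied Mathematics*, 261:93–107, 2019.

[3] E. Füchsle, H. Molter, R. Niedermeier, and M. Renken. Delay-robust routes in temporal graphs. arXiv:2201.05390, 2022.

[4] M. R. Garey and D. S. Johnson. *Computers and Intractability: A Guide to the Theory of NP-Completeness*. W. H. Freeman, 1979.

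[5] N. Goldberg and D. Shabtay. A parameterized complexity view on robust scheduling with budgeted uncertainty. arXiv:2602.02748, 2026.

[6] A. W. Marshall, I. Olkin, and B. C. Arnold. *Inequalities: Theory of Majorization and Its Applications*. Springer, second edition, 2011.

[7] C. P. Niculescu and F. Popovici. The extension of majorization inequalities within the framework of relative convexity. *Journal of Inequalities in Pure and Applied Mathematics*, 7(1), Article 27, 2006.

[8] A. A. Pessoa, L. Di Puglia Pugliese, F. Guerriero, and M. Poss. Robust constrained shortest path problems under budgeted uncertainty. *Networks*, 66(2):98–111, 2015. Statement numbers refer to the version hal-01229790v1.

[9] M. Poss. Robust combinatorial optimization with variable budgeted uncertainty. *4OR*, 11(1):75–92, 2013.
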